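\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\env}{\mathscr E}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ima}{\operatorname{Im}}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf $M/M/1$ queue in a general Markov environment:\\ geometric mixtures, a sharp bound and reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Di Crescenzo, Giorno, Krishna Kumar and Nobile wrote the steady-state law of an $M/M/1$ queue in two alternating environments as a generalized (signed) mixture of two geometric laws. We prove that a generalized mixture, in general continuous, exists in every stationary ergodic reversible Markov environment on a standard Borel space. The queue must be stable, and the rates $\lambda,\mu$ and the function $1/(\lambda+\mu)$ must be integrable. No spectral gap is needed. A weighted total variation of the mixing measure obeys a sharp bound which involves only the one-time distribution of the rates. Conversely, a Markov environment in which the mixture and the bound hold for all such rates is reversible. For two alternating environments with arbitrary finite-mean sojourn laws, the mixture and the bound hold for all such rates exactly when both laws are mixtures of exponentials. For finite semi-Markov environments with phase-type sojourns, the existence of the mixture for all stable positive rates already forces reversible routing and hyperexponential sojourns. In reversible environments, under similar integrability conditions, we also obtain a mixture of exponential densities for the heavy-traffic limit, and a local limit theorem.
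\end{abstract}

\section{Introduction}\label{sec1}
The $M/M/1$ queue whose rates follow an external random environment is a basic model of a service system under fluctuating load. Yechiali and Naor~\cite{YN} analyzed its steady state for a two-state Markov environment. For the same model, Di Crescenzo {\em et al.}~\cite[Proposition 1]{DGKN} showed that, in each environment, the number of customers is a generalized mixture of two geometric distributions, that is, a mixture whose weights may be negative. They found a similar mixture of two exponential densities for the heavy-traffic approximation.

For an environment with finitely many states, the steady-state distribution is matrix-geometric (Neuts~\cite{Neuts}), and it can be expanded in the eigenvalues of a quadratic matrix polynomial (Mitrani and Chakka~\cite{MC}). These eigenvalues may be complex, so the terms need not be geometric distributions. It is known that reversibility of a finite environment leads to real eigenvalues in models of this type; see Elwalid {\em et al.}~\cite{EMS} and Stern and Elwalid~\cite{SE}. Ivanovs and Mandjes~\cite{IM} proved that the first-passage matrix of a time-reversible spectrally negative Markov additive process is diagonalizable with real eigenvalues. These finite-dimensional results are the closest antecedents of our work, and we do not claim as new the mere existence of the mixture for a finite reversible chain. Reflected Brownian motion in a finite environment is treated by Rogers~\cite{Rog94} and Asmussen~\cite{Asm}.

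Less is known for infinite environments. Tweedie~\cite{Tw} obtained operator-geometric solutions, in terms of an operator that solves a nonlinear equation. Boxma and Kurkova~\cite{BK} studied two alternating environments with heavy-tailed sojourns. Boxma {\em et al.}~\cite[Section 2]{BHM} considered rates that are resampled at Poisson epochs, which is a reversible environment. They pointed out that the classical method, based on counting zeros, breaks down when the rates take infinitely many values.

\subsection{Motivations}
The result of~\cite{DGKN} raises three questions. Does the mixture survive when there is no polynomial whose roots can be counted, as for diffusion environments or Pareto sojourn times? How large can its signed weights be? Which environments give a mixture at all?

We show that in every reversible Markov environment, under stability and integrability conditions only, the steady-state number of customers $N$ satisfies
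\begin{equation}\label{intro}
\PP(N=n)=\int_{[0,1)}(1-z)z^n\,\nu(dz),\qquad
\int_{[0,1)}\sqrt{\frac{1-z}{1+z}}\;|\nu|(dz)\le\sqrt{\E(\mu-\lambda)\;\E\frac1{\lambda+\mu}},
\end{equation}
where $\lambda$ and $\mu$ are the current arrival and service rates. The bound does not involve the number of states or the switching mechanism, and it is an equality for the classical $M/M/1$ queue. Moreover, no other Markov environment satisfies (\ref{intro}) for all rates. To our knowledge the representation on general state spaces and the converse statements are new, and the bound is new even for two states.

The proofs use several classical ideas. Functions that preserve the upper half-plane were used by Rogers~\cite{Rog83} to obtain mixtures of exponentials in scalar Wiener--Hopf factorization. Definiteness arguments for self-adjoint operator pencils go back to Krein and Langer (see Markus~\cite{Markus}). The converses use a form of Kadison's inequality~\cite{Kad} and G\aa rding's argument for hyperbolic polynomials~\cite{Gar}.

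\subsection{Plan of the paper}
In Section~\ref{sec2} we prove (\ref{intro}), jointly with the state of the environment (Theorem~\ref{th1}). For rates bounded above and away from zero, we also determine the mixing measure through a linear equation and give a condition for its total variation to be finite. In Section~\ref{sec3} we prove that reversibility is necessary (Theorem~\ref{th2}). Section~\ref{sec4} deals with non-exponential sojourn times (Theorem~\ref{th3}). For phase-type sojourns, and hence for finite Markov chains, the converse holds there without assuming the bound. In Section~\ref{sec5} we pass to the heavy-traffic limit (Theorem~\ref{th4}). This proves the convergence of the steady-state probabilities that was observed numerically in~\cite{DGKN}.

\section{The queueing model}\label{sec2}
An {\em environment} is a stationary, ergodic, jointly measurable process $\{\env(t),t\in\mathbb R\}$ with values in a standard Borel space $E$. Let $\pi$ be the law of $\env(0)$. We write $\langle f,g\rangle=\int fg\,d\pi$, without complex conjugation, and $\|\cdot\|$ for the norm of $L^2(\pi)$. A {\em Markov environment} is, in addition, a time-homogeneous Markov process whose transition semigroup $P_t=e^{-tL}$ is strongly continuous on $L^2(\pi)$. It is {\em reversible} if all $P_t$ are self-adjoint. In that case $L$ is self-adjoint and nonnegative.

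The arrival and service rates are measurable functions $\lambda,\mu:E\to[0,\infty)$. We call them {\em admissible} if they are $\pi$-integrable and
\[
\kappa:=\int(\mu-\lambda)\,d\pi>0 .
\]
We call them {\em regular} if, moreover, both are bounded above and away from zero.

Take two independent unit Poisson processes on $\mathbb R\times(0,\infty)$, independent of the environment. Arrivals are the points of the first below the graph of $\lambda(\env(t))$. Potential services are the points of the second below the graph of $\mu(\env(t))$. Let $S(r,t]$ be the number of arrivals minus the number of potential services in $(r,t]$. For admissible rates $S(-t,0]/t\to-\kappa$ a.s., and the stationary number of customers is (Loynes~\cite{Loy})
\[
N(t)=\sup_{r\le t}S(r,t]<\infty .
\]
Put $N=N(0)$. For bounded measurable $f$ define
\[
q_n(f)=\E[f(\env(0));N=n],\qquad q_n=q_n(1),\qquad G_f(w)=\sum_{n\ge0}q_n(f)w^n\quad(|w|\le1).
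\]

A real sequence $(c_n)$ is a {\em generalized mixture of geometric distributions} if
\begin{equation}\label{mix}
c_n=\int_{[0,1)}(1-z)z^n\,\nu(dz),\qquad n\in\mathbb N_0,
\end{equation}
where $(1-z)\nu(dz)$ is a finite real signed measure on $[0,1)$. Since such a measure is determined by its moments, the {\em mixing measure} $\nu$ is unique. The generating function of (\ref{mix}) extends holomorphically to $\mathbb C\setminus[1,\infty)$.

Let $\HH$ be the open upper half-plane. We use four standard facts; see~\cite{Teschl} for (F1) and~\cite{SSV} for (F2).
\begin{description}
\item[(F1)] If $\Phi$ is holomorphic on $\HH$, $\Ima\Phi\ge0$ and $|\Phi(w)|\le C/\Ima w$, then $\Phi(w)=\int M(d\xi)/(\xi-w)$ for a positive measure $M$ on $\mathbb R$ of mass at most $C$. A finite real signed measure is determined by this transform. It vanishes on any open interval across which the transform extends holomorphically with real values. For positive measures of bounded mass, pointwise convergence of the transforms implies vague convergence.
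\item[(F2)] A function on $(0,\infty)$ is completely monotone if and only if it is the Laplace transform of a positive measure on $[0,\infty)$. Finite pointwise limits of such functions are completely monotone.
\item[(F3)] (Hurwitz.) A locally uniform limit of zero-free holomorphic functions on $\HH^m$ is zero-free or identically zero. In particular, this applies when some variables of a polynomial without zeros in $\HH^m$ are given real values.
\item[(F4)] If finite signed measures satisfy $M_{11}+2aM_{12}+a^2M_{22}\ge0$ for all real $a$, then
\[
\Big(\int \alpha\beta\,d|M_{12}|\Big)^2\le\int\alpha^2dM_{11}\int\beta^2dM_{22}
\]
for measurable $\alpha,\beta\ge0$. Indeed, the densities with respect to a dominating measure form a.e.\ a positive semidefinite $2\times2$ matrix.
\end{description}

\subsection{Steady-state distribution}
Consider a Markov environment, not necessarily reversible, and regular rates. Set
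\[
s_w=\lambda(1-w)+\mu(1-1/w),\qquad h(e)=\mu(e)\,\PP(N=0\mid\env(0)=e).
\]
Identifying functions with multiplication operators, define on the domain of $L$
\begin{equation}\label{pencil}
T(w)=\frac{L+s_w}{1-1/w}=\mu-\lambda w+\frac{w}{w-1}\,L,\qquad w\ne0,1 .
\end{equation}
Given the whole environment, $w^{S(0,t]}$ has mean $\exp\{-\int_0^ts_w(\env(r))dr\}$. The Feynman--Kac formula for bounded potentials therefore gives
\begin{equation}\label{FK}
\E\big[g(\env(0))f(\env(t))\,w^{S(0,t]}\big]=\langle g,e^{-t(L+s_w)}f\rangle .
\end{equation}
If $|w|=1$ and $w\neq1$, then $\Rea s_w=(\lambda+\mu)(1-\Rea w)$ is bounded below by a positive constant. So the semigroup in (\ref{FK}) decays exponentially, and its integral is $(L+s_w)^{-1}$.

\begin{proposition}\label{pr1}
In a Markov environment with regular rates, $\int h\,d\pi=\kappa$ and, for bounded $f$,
\begin{equation}\label{key}
G_f(w)=\langle h,T(w)^{-1}f\rangle,\qquad |w|=1,\ w\ne1 .
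\end{equation}
\end{proposition}
\begin{proof}
Given the environment, $N(t)$ is a birth-death process with bounded time-dependent rates. For $|w|=1$, let $y(t)$ and $p(t)$ be the conditional mean of $w^{N(t)}$ and the conditional probability of $\{N(t)=0\}$. The forward equations give, for a.e.\ $t$,
\[
y'(t)=-s_w(\env(t))\,y(t)+(1-1/w)\,\mu(\env(t))\,p(t).
\]
Solve this equation on $[0,\tau]$, multiply by $f(\env(\tau))$ and take expectations. Since $p(t)$ depends only on the environment up to time $t$, the Markov property at $t$ allows us to replace $\mu(\env(t))p(t)$ by $h(\env(t))$. By stationarity,
\begin{equation}\label{horizon}
G_f(w)-\E\big[f(\env(\tau))w^{N+S(0,\tau]}\big]
=(1-1/w)\int_0^\tau\E\big[h(\env(0))f(\env(t))w^{S(0,t]}\big]dt .
\end{equation}
For $w\ne1$ the second term on the left is at most $\|f\|_\infty e^{-\tau\inf\Rea s_w}$ in modulus. Letting $\tau\to\infty$ gives (\ref{key}). The choice $f=T(w)1=\mu-\lambda w$ yields $G_\mu(w)-wG_\lambda(w)=\int h\,d\pi$. The left side tends to $\kappa$ as $w\to1$.
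\end{proof}

We now state the main result. With the convention $0/0=0$, put
\[
\psi(z)=\sqrt{\frac{1-z}{1+z}},\qquad C_f=\Big(\kappa\int\frac{f^2}{\lambda+\mu}\,d\pi\Big)^{1/2}.
\]

\begin{theorem}\label{th1}
Consider a reversible Markov environment and admissible rates. Let $f$ be real and bounded, with $C_f<\infty$. Then $(q_n(f))$ is a generalized mixture of geometric distributions, and its mixing measure $\nu_f$ satisfies
\begin{equation}\label{bound}
\int_{[0,1)}\psi(z)\,|\nu_f|(dz)\le C_f .
\end{equation}
\end{theorem}
\begin{proof}
In Steps 1--3 the rates are regular, with $\lambda,\mu\ge c>0$.

{\em Step 1: integral representation of $T(w)^{-1}$.} For $u$ in the domain of $L$,
\begin{equation}\label{imag}
\Ima\langle T(w)u,\bar u\rangle=-\Ima w\,\Big(\int\lambda|u|^2d\pi+\frac{\langle Lu,\bar u\rangle}{|w-1|^2}\Big).
\end{equation}
Thus $\|T(w)u\|\ge c\,|\Ima w|\,\|u\|$. The operator $T(w)$ is closed, and its adjoint $T(\bar w)$ obeys the same estimate. Hence, for nonreal $w$, it is invertible and $\|T(w)^{-1}\|\le1/(c\,|\Ima w|)$. For $w<0$ it is self-adjoint and $T(w)\ge c$. It follows that $T(w)^{-1}=(1-1/w)(L+s_w)^{-1}$ is holomorphic on $\mathbb C\setminus[0,\infty)$.

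For real $f$ and $u=T(w)^{-1}f$, the number $\langle f,T(w)^{-1}f\rangle$ is the complex conjugate of $\langle T(w)u,\bar u\rangle$. By (\ref{imag}) its imaginary part is nonnegative on $\HH$, and it is real for $w<0$. Also, $T(w)^{-1}$ is symmetric for $\langle\cdot,\cdot\rangle$. By (F1) and polarization, for real $f,g\in L^2(\pi)$,
\begin{equation}\label{repr}
\langle g,T(w)^{-1}f\rangle=\int_{[0,\infty)}\frac{M_{fg}(d\xi)}{\xi-w},\qquad w\in\mathbb C\setminus[0,\infty).
\end{equation}
Here $M_{fg}$ is a finite real signed measure, symmetric and bilinear in $(f,g)$, and $M_{ff}\ge0$. Since $T(-1)=\lambda+\mu+L/2\ge\lambda+\mu$, we have $T(-1)^{-1}\le(\lambda+\mu)^{-1}$, and so
\begin{equation}\label{ff}
\int\frac{M_{ff}(d\xi)}{\xi+1}\le\int\frac{f^2}{\lambda+\mu}\,d\pi .
\end{equation}

{\em Step 2: the choice $f=h$.} The two sides of (\ref{key}) are holomorphic in the unit disc slit along $[0,1)$. They are continuous up to an arc of the unit circle, where they agree. Hence they agree in the slit disc. Now $G_h$ is holomorphic in the whole disc and real on $(-1,1)$. By (F1), $M_{hh}$ is carried by $[1,\infty)$. Letting $w\uparrow1$, monotone convergence and Proposition~\ref{pr1} give
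\begin{equation}\label{hh}
\int\frac{M_{hh}(d\xi)}{\xi-1}=G_h(1)=\kappa .
\end{equation}
In particular $M_{hh}$ is carried by $(1,\infty)$. By (F4), so is $M_{fh}$.

{\em Step 3: the mixture.} We now have $G_f(w)=\int_{(1,\infty)}M_{fh}(d\xi)/(\xi-w)$ for $|w|<1$. Therefore
\begin{equation}\label{nu}
q_n(f)=\int_{(1,\infty)}\Big(1-\frac1\xi\Big)\frac1{\xi^n}\,\frac{M_{fh}(d\xi)}{\xi-1}.
\end{equation}
This is (\ref{mix}), where $\nu_f$ is the image of $M_{fh}(d\xi)/(\xi-1)$ under $z=1/\xi$. By (F4), (\ref{ff}) and (\ref{hh}),
\[
\int\psi\,d|\nu_f|=\int_{(1,\infty)}\frac{|M_{fh}|(d\xi)}{\sqrt{(\xi+1)(\xi-1)}}\le C_f .
\]

{\em Step 4: admissible rates.} For large $k$ the rates $\lambda_k=\min(\lambda,k)+1/k$ and $\mu_k=\min(\mu,k)+1/k$ are regular. Build the corresponding queue lengths $N_k$ from the same Poisson processes. Choose $k_0$ such that the pair $(\lambda+1/k_0,\min(\mu,k_0))$ is admissible. Its walk $t\mapsto S(-t,0]$ dominates the original walk and those with $k\ge k_0$, and it is negative beyond an a.s.\ finite time $t_0$. Over $[-t_0,0]$, only finitely many Poisson points lie below the graphs of $\lambda+1$ and $\mu+1$, and none lies on the graphs of $\lambda$ and $\mu$. So a.s.\ $N_k=N$ for all large $k$.

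Since $f^2/(\lambda_k+\mu_k)\le f^2+f^2/(\lambda+\mu)$, the constants in (\ref{bound}) for the rates $(\lambda_k,\mu_k)$ converge to $C_f$. Let $\nu_{f,k}$ be the mixing measures. Along a subsequence, $\psi\,\nu_{f,k}$ converges weakly on $[0,1]$ to a signed measure $\sigma$ of total variation at most $C_f$. As $(1-z)/\psi(z)=\sqrt{1-z^2}$,
\begin{equation}\label{sigma}
q_n(f)=\int_{[0,1]}\sqrt{1-z^2}\,z^n\,\sigma(dz).
\end{equation}
The integrand vanishes at $1$, so $\nu_f=\sigma/\psi$ on $[0,1)$ has the required properties.
\end{proof}

For constant rates and $f=1$, the mixing measure is the unit mass at $\lambda/\mu$, and both sides of (\ref{bound}) equal $\sqrt{(\mu-\lambda)/(\mu+\lambda)}$. Hence $\psi$ cannot be increased at any point of $[0,1)$.

Now let $E=\{1,2\}$, with positive switching rates $\eta_1,\eta_2$ and regular rates $\lambda_i,\mu_i$. Then
\[
(w-1)\det T(w)=(w-1)(\mu_1-\lambda_1w)(\mu_2-\lambda_2w)+w\big[\eta_1(\mu_2-\lambda_2w)+\eta_2(\mu_1-\lambda_1w)\big]
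\]
is the cubic of~\cite{YN,DGKN}. The measure in (\ref{nu}) is carried by its two roots $\xi_1,\xi_2>1$, and we recover the mixture of~\cite[Proposition 1]{DGKN}. For the weights $A_i$ and $1-A_i$ of that proposition, (\ref{bound}) reads
\[
|A_i|\sqrt{\frac{\xi_1-1}{\xi_1+1}}+|1-A_i|\sqrt{\frac{\xi_2-1}{\xi_2+1}}\le\sqrt{\frac{\kappa}{\pi_i(\lambda_i+\mu_i)}},\qquad i=1,2 .
\]
Since $(1-z^2)z^{2n}\le1/(n+1)$ on $[0,1]$, Eq.~(\ref{sigma}) also gives the following estimate.

\begin{corollary}\label{co1}
Under the assumptions of Theorem~\ref{th1}, $|q_n(f)|\le C_f/\sqrt{n+1}$ for all $n\in\mathbb N_0$.
\end{corollary}

\subsection{The mixing measure}
For regular rates, (\ref{repr}) and (\ref{nu}) determine $\nu_f$ once $h$ is known. In a finite environment $h$ is usually found from the zeros of a determinant. The next result replaces those conditions by one linear equation. For $\delta>0$ set
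\begin{equation}\label{green}
\mathcal G_\delta=\frac1{2\pi}\int_0^{2\pi}(L+\delta+s_{e^{\ii\phi}})^{-1}d\phi .
\end{equation}
By (\ref{FK}),
\[
\langle g,\mathcal G_\delta f\rangle=\int_0^\infty e^{-\delta t}\,\E\big[g(\env(0))f(\env(t));S(0,t]=0\big]dt .
\]
So for $f\ge0$ the function $\mathcal G_\delta f$ increases, as $\delta\downarrow0$, to a limit $\mathcal Gf$. Let $\gamma=\int_0^\infty\PP(S(0,t]=0)\,dt$.

\begin{proposition}\label{pr2}
Consider a reversible Markov environment and regular rates.
\begin{description}
\item[(i)] Up to $\pi$-null sets, $h$ is the only bounded nonnegative solution of $\mathcal Gh=1$.
\item[(ii)] If $\gamma<\infty$, then $|\nu_f|([0,1))\le\|f\|_\infty\sqrt{\kappa\gamma}$ and $\nu_f([0,1))=\int f\,d\pi$ for all bounded real $f$.
\item[(iii)] If $L$ has a spectral gap, then $\gamma<\infty$.
\end{description}
\end{proposition}
\begin{proof}
(i) Let $f\ge0$, and sum the coefficients of $w^n$, $n\ge0$, in (\ref{horizon}). The right side telescopes, so
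\[
\int f\,d\pi-\E\big[f(\env(\tau));N+S(0,\tau]\ge0\big]=\int_0^\tau\E\big[h(\env(0))f(\env(t));S(0,t]=0\big]dt .
\]
As $\tau\to\infty$ we get $\int f\,d\pi=\langle h,\mathcal Gf\rangle$. The operators (\ref{green}) are symmetric, hence $\mathcal Gh=1$.

If $k$ is the difference of two bounded nonnegative solutions, then $\langle k,\mathcal G_\delta k\rangle\to0$ by dominated convergence. For $|w|=1$ and $u=(L+\delta+s_w)^{-1}k$ we have $\Rea\langle k,u\rangle\ge\int\Rea s_w\,|u|^2d\pi\ge0$. By (\ref{green}) and Fatou's lemma, $(L+s_w)^{-1}k=0$ for a.e.\ $w$ on the circle. Thus $k=0$.

(ii) Step 1 of the last proof applies to $L+\delta$. It gives positive measures $M^\delta$, of mass at most $\|f\|^2/c$, with
\[
\Phi_\delta(w):=(1-1/w)\langle f,(L+\delta+s_w)^{-1}f\rangle=\int_{[0,\infty)}\frac{M^\delta(d\xi)}{\xi-w}.
\]
The function $\Phi_\delta$ is holomorphic near $1$, is real for real $w$ near $1$, and vanishes at $1$. So $M^\delta$ has no mass near $1$, and
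\[
\langle f,(L+\delta+s_w)^{-1}f\rangle=w\,\frac{\Phi_\delta(w)-\Phi_\delta(1)}{w-1}=\int\frac{w}{\xi-w}\,\frac{M^\delta(d\xi)}{\xi-1}.
\]
The mean of $w/(\xi-w)$ on the unit circle is $-1$ for $0\le\xi<1$ and $0$ for $\xi>1$. Using $\Phi_\delta(1)=0$ again,
\[
\int_{(1,\infty)}\frac{M^\delta(d\xi)}{\xi-1}=\int_{[0,1)}\frac{M^\delta(d\xi)}{1-\xi}=\langle f,\mathcal G_\delta f\rangle\le\gamma\|f\|_\infty^2 .
\]
By (F1), $M^\delta\to M_{ff}$ vaguely, so $\int_{(1,\infty)}M_{ff}(d\xi)/(\xi-1)\le\gamma\|f\|_\infty^2$. The bound now follows from (F4) and (\ref{hh}). Summing (\ref{mix}) over $n$ gives the total mass.

(iii) For $w=1+a$ one has $s_w=a(\mu-\lambda)+O(a^2)$ uniformly. The bottom of the spectrum of $L$ is the simple isolated eigenvalue $0$. Hence that of $L+s_w$ is $a\kappa+O(a^2)$, which is positive for small $a>0$. Then $\PP(S(0,t]=0)\le\E w^{S(0,t]}$ decays exponentially, by (\ref{FK}).
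\end{proof}

In the resampling model of~\cite{BHM}, with resampling rate $\eta$, one has $Lf=\eta(f-\int f\,d\pi)$. This operator is self-adjoint and has a spectral gap. So for regular rates, whatever their support, the mixing measure is finite and is determined by (i), (\ref{repr}) and (\ref{nu}).

\section{Analysis of the converse}\label{sec3}
We say that an environment has {\em property} (B) if, for all regular rates with constant $\mu$, the sequence $(q_n)$ is a generalized mixture of geometric distributions that satisfies (\ref{bound}) with $f=1$. This property concerns only the marginal law of $N$. For bounded measurable $V$ let
\[
Z_V(t)=\E\exp\Big\{-\int_0^tV(\env(r))\,dr\Big\}.
\]
For $V\ge0$ and $K>\|V\|_\infty$ we shall use the regular rates
\begin{equation}\label{test}
\lambda=K-V,\qquad\mu=2K .
\end{equation}

\begin{proposition}\label{pr3}
If an environment, Markov or not, has property {\rm(B)}, then $Z_V$ is completely monotone for every bounded measurable $V\ge0$.
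\end{proposition}
\begin{proof}
Use the rates (\ref{test}). Let $Y(r)=S(-r,0]$, and let $\tau_n$ be the first time at which $Y$ reaches $n$. Given the environment, change the measure by the martingale $2^{Y(r)}\exp\{\int_0^rV(\env(-u))du\}$. Under the new law $\widetilde\PP$, the walk $Y$ jumps up at rate $2(K-V)$ and down at rate $K$. Moreover,
\begin{equation}\label{tilt}
2^n\,\PP(N\ge n)=\widetilde\E\Big[\exp\Big\{-\int_0^{\tau_n}V(\env(-u))du\Big\};\tau_n<\infty\Big]\le1 .
\end{equation}
Under $\widetilde\PP$, given the environment, $Y(r)/K$ has independent increments, mean $r+O(r/K)$ and variance at most $3r/K$. By Kolmogorov's inequality, $\tau_{\lfloor Kt\rfloor}\to t$ in probability as $K\to\infty$. By stationarity,
\begin{equation}\label{limit}
2^{\lfloor Kt\rfloor}\,\PP(N\ge\lfloor Kt\rfloor)\to Z_V(t),\qquad t>0 .
\end{equation}

Let $\nu_K$ be the mixing measure of $(q_n)$. By (\ref{tilt}), the transform
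\[
\int\frac{(1-z)\,\nu_K(dz)}{\zeta-z}=\sum_{n\ge0}q_n\zeta^{-n-1}
\]
extends holomorphically to $|\zeta|>1/2$. By (F1), $\nu_K$ is carried by $[0,1/2]$. So it is finite, with total mass $1$. On this interval $\psi\ge1/\sqrt3$, whereas
\[
C_1^2\le\frac{K+\|V\|_\infty}{3K-\|V\|_\infty}\to\frac13 .
\]
By (\ref{bound}) the total variation of $\nu_K$ tends to $1$. Hence the mass of its negative part tends to $0$.

The function $Z^K(t)=\int(2z)^{Kt}\nu_K^+(dz)$ is completely monotone. Since $2^n\PP(N\ge n)=\int(2z)^n\nu_K(dz)$, Eq.~(\ref{limit}) gives $Z^K(\lfloor Kt\rfloor/K)\to Z_V(t)$. As $Z^K$ is nonincreasing and $Z_V$ is continuous, $Z^K\to Z_V$ pointwise. We conclude by (F2).
\end{proof}

\begin{theorem}\label{th2}
A Markov environment has property {\rm(B)} if and only if it is reversible. In particular, the conclusion of Theorem~\ref{th1} fails, for some regular rates, in every non-reversible Markov environment.
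\end{theorem}
\begin{proof}
Reversibility implies (B) by Theorem~\ref{th1}. Assume (B), and let $u$ be real with $|u|\le c$. For $a>0$, Proposition~\ref{pr3} shows that $Z_{au}(t)=e^{act}Z_{a(u+c)}(t)$ is the Laplace transform of a positive measure on $[-ac,\infty)$. So $e^{-act}Z_{au}''(t)$ is completely monotone. From $Z_{au}(t)=\langle1,e^{-t(L+au)}1\rangle$ and $L1=L^*1=0$ we obtain
\[
Z_{au}''(t)=a^2\langle u,e^{-t(L+au)}u\rangle .
\]
Divide by $a^2$ and let $a\downarrow0$. By (F2) and continuity at $t=0$, there is a finite positive measure $\varrho_{uu}$ with $\langle u,P_tu\rangle=\int_{[0,\infty)}e^{-tx}\varrho_{uu}(dx)$ for $t\ge0$. By polarization, for bounded real $u,v$,
\[
\tfrac12\langle v,(P_t+P_t^*)u\rangle=\int_{[0,\infty)}e^{-tx}\varrho_{uv}(dx),\qquad t\ge0,
\]
where $\varrho_{uv}$ is symmetric and bilinear in $(u,v)$.

Fix $t$ and take $v=\frac12(P_t+P_t^*)u$. This function is bounded, because $P_t$ and $P_t^*$ are conditional expectations. By (F4),
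\[
\|v\|^4=\Big(\int e^{-tx}\varrho_{uv}(dx)\Big)^2\le\langle u,P_{2t}u\rangle\,\|v\|^2 .
\]
Since $\langle u,P_{2t}u\rangle\ge0$, it follows, also when $v=0$, that
\[
\|v\|^2\le\langle u,P_{2t}u\rangle=\langle P_t^*u,P_tu\rangle=\|v\|^2-\tfrac14\|P_tu-P_t^*u\|^2 .
\]
Hence $P_tu=P_t^*u$ for all bounded $u$, and $P_t$ is self-adjoint.
\end{proof}

\section{Analysis of semi-Markov environments}\label{sec4}
Let now $\env$ be a stationary semi-Markov process on $\{1,\dots,m\}$, $m\ge2$. The successive states form an irreducible Markov chain with routing matrix $J$, where $J_{ii}=0$. Given this chain, the sojourn times are independent. A sojourn in $i$ has distribution function $F_i$, with $F_i(0)=0$ and finite mean $t_i$. The model of~\cite{DGKN} is the case of $m=2$ and exponential $F_1,F_2$.

We call $F_i$ a {\em mixture of exponentials} if $1-F_i(t)=\int e^{-xt}H_i(dx)$ for a probability measure $H_i$ on $(0,\infty)$. It is {\em hyperexponential} if $H_i$ has finite support. Pareto laws of the second kind, and gamma and Weibull laws of shape at most $1$, are mixtures of exponentials.

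\begin{theorem}\label{th3}
For the semi-Markov environment just described, the following statements hold.
\begin{description}
\item[(i)] If $J$ is reversible and every $F_i$ is a mixture of exponentials, then the conclusion of Theorem~\ref{th1} holds for all admissible rates and all real $f$ with $C_f<\infty$.
\item[(ii)] Property {\rm(B)} implies that every $F_i$ is a mixture of exponentials. Thus, when $J$ is reversible, and in particular when $m=2$, this condition is equivalent to {\rm(B)}.
\item[(iii)] Let all $F_i$ be of phase type. Then $(q_n)$ is a generalized mixture of geometric distributions for all regular rates with constant $\mu$ if and only if $J$ is reversible and every $F_i$ is hyperexponential. No bound on the mixing measure is assumed here.
\end{description}
\end{theorem}
\begin{proof}
(i) Let $p$ be the invariant law of $J$. Consider the Markov jump process on $\{1,\dots,m\}\times(0,\infty)$ that jumps from $(i,x)$ to $(j,dx')$ at rate $xJ_{ij}H_j(dx')$. Its first coordinate has routing $J$ and sojourn laws $F_i$. The process is non-explosive and regenerative with finite mean cycle length. Its stationary law is proportional to $p_ix^{-1}H_i(dx)$, a measure of finite mass $\sum_ip_it_i$. The stationary flow is proportional to $p_iJ_{ij}H_i(dx)H_j(dx')$, which is symmetric. So the stationary version is a reversible Markov environment, and Theorem~\ref{th1} applies.

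(ii) In Proposition~\ref{pr3} take $V=0$ at $i$ and $V=k$ elsewhere, and let $k\to\infty$. Then $Z_V(t)$ tends to the probability of staying in $i$ throughout $[0,t]$, which is $(\pi_i/t_i)\int_t^\infty(1-F_i(r))dr$. By (F2) this function is completely monotone. Hence so is $1-F_i$, whose limits at $0$ and $\infty$ are $1$ and $0$.

(iii) Sufficiency follows from (i). To prove necessity, write the Laplace--Stieltjes transform of $F_i$ as $\varphi_i=a_i/b_i$. Here $a_i,b_i$ are coprime real polynomials, $b_i$ is monic of degree $\ell_i>\deg a_i$, and the zeros of $b_i$ have negative real part. For $s\in\mathbb C^m$ set
\[
\Delta(s)=\det\big[\diag(b_i(s_i))-\diag(a_i(s_i))\,J\big].
\]
This polynomial has degree $\ell=\sum_i\ell_i$, and its homogeneous part of that degree is $\prod_is_i^{\ell_i}$. We first show that $\Delta$ has no zeros in $\HH^m$, and then draw the two conclusions.

{\em Step 1: a transform with real poles.} Together with the current phase, $\env$ is an irreducible finite Markov chain; let $-L$ be its generator. Regard $s\in\mathbb C^m$ as a function on its states, and define the rational function $\widehat Z(s)=\langle1,(L+s)^{-1}1\rangle$. Let $\one=(1,\dots,1)$. We claim that, for each $v\in\mathbb R^m$, the function $x\mapsto\widehat Z(v+x\one)$ has only real poles.

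After a real shift of $x$ we may assume $v\ge0$. Use the rates (\ref{test}) with $V=v$. By (\ref{key}), $G_1$ is the rational function $\langle h,T(w)^{-1}1\rangle$. By hypothesis it has no nonreal poles. The variable $N$ lies between the queue lengths for the constant rates $(K-\max v_i,2K)$ and $(K,2K)$, which are independent of the environment. So $h/K\to1$ as $K\to\infty$. For $w=2K/(K+x)$ we have $s_w=(w-1)(v+x\one)$ and $w\to2$. Hence
\[
\frac1K\,G_1\Big(\frac{2K}{K+x}\Big)\to\frac12\,\widehat Z(v+x\one),
\]
uniformly on compact sets that avoid the eigenvalues of $-(L+v)$. The left side is holomorphic at every nonreal $x$. The claim follows from the maximum principle on small discs.

{\em Step 2: generically there is no cancellation.} For $s_1,\dots,s_m>0$, $\widehat Z(s)$ is the mean of $\int_0^\infty\exp\{-\int_0^ts_{\env(u)}du\}\,dt$. Let $y_i$ be the mean of this integral when a sojourn in $i$ starts at time $0$, and put $r_i=(1-\varphi_i(s_i))/s_i$. In stationarity, the residual sojourn in $i$ has transform $r_i/t_i$. Conditioning on the first switch gives $y_i=r_i+\varphi_i(s_i)(Jy)_i$ and $\widehat Z=\sum_i\pi_i\zeta_i$, where
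\begin{equation}\label{zeta}
\zeta_i=\frac{1-r_i/t_i}{s_i}+\frac{r_i}{t_i}(Jy)_i=\frac1{s_i}\Big(1+\frac{(Jy)_i-y_i}{t_i}\Big).
\end{equation}
These are identities between rational functions of $s$. Since $b_ir_i$ is a polynomial, so is each $\Delta y_j$, by Cramer's rule. Since $r_i=t_i$ at $s_i=0$, the first form in (\ref{zeta}) shows that $b_i(s_i)\Delta\zeta_i$ is a polynomial. The second form shows that $s_i\Delta\zeta_i$ is a polynomial. As $b_i(0)\ne0$, each $\Delta\zeta_i$ is a polynomial, and so is $\Theta=\Delta\widehat Z$.

Take $v=(k,2k,\dots,mk)$ and $s=v+(x'-v_i)\one$, with $x'$ on a fixed circle that is centered at $0$ and surrounds the zeros of $b_i$. As $k\to\infty$, we have $\varphi_j(s_j)\to0$ and $r_j\to0$ for $j\ne i$. Because $J_{ii}=0$, the limiting linear system for $y$ has determinant $1$. Thus $y_i\to r_i$ and $y_j\to0$ for $j\neq i$. By (\ref{zeta}), uniformly on the circle,
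\[
\widehat Z(s)\to\frac{\pi_i}{x'}\Big(1-\frac{1-\varphi_i(x')}{t_ix'}\Big).
\]
The limit has $\ell_i$ poles inside the circle, counted with multiplicity. So $\widehat Z(s)$ has at least $\ell_i$ poles there for large $k$. Otherwise, clearing the poles and passing to a subsequence would give a monic polynomial of degree less than $\ell_i$ that clears the poles of the limit.

Summing over $i$, we find that $x\mapsto\widehat Z(v+x\one)$ has at least $\ell$ poles for large $k$. But $\Delta(v+x\one)$ is monic of degree $\ell$ in $x$. So for this $v$ it has no zero in common with $\Theta(v+x\one)$. Their resultant in $x$ is therefore a nonzero polynomial in $v$. By Step 1, all zeros of $x\mapsto\Delta(v+x\one)$ are real for a dense set of $v\in\mathbb R^m$. By continuity this holds for every real $v$.

{\em Step 3: $\Delta$ has no zeros in $\HH^m$.} This is the argument of~\cite{Gar}. Let $v\in\mathbb R^m$, $e\in(0,\infty)^m$ and $\tau>0$. The polynomial $x\mapsto\Delta(v+xe+\ii\tau\one)$ has degree $\ell$, its leading coefficient does not depend on $\tau$, and by Step 2 it has no real zeros. As $\tau\to\infty$, its zeros divided by $\tau$ tend to the points $-\ii/e_j$. By continuity its zeros lie in the lower half-plane for every $\tau>0$. Every point of $\HH^m$ has the form $v+\ii e+\ii\tau\one$, and the assertion follows.

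{\em Step 4: the sojourn laws.} By relabeling it suffices to treat $F_1$. Let $\widetilde J$ be the routing chain observed only on $\{1,2\}$, so that $\widetilde J_{12}\widetilde J_{21}>0$. Define the nonconstant real rational functions
\[
R_1=\frac1{\varphi_1}-\widetilde J_{11},\qquad R_2=\frac{\widetilde J_{12}\widetilde J_{21}}{1/\varphi_2-\widetilde J_{22}} .
\]
By the Schur complement formula, $\Delta(s_1,s_2,0,\dots,0)$ is a nonzero constant multiple of
\[
a_1(s_1)a_2(s_2)\big[R_1(s_1)/R_2(s_2)-1\big].
\]
By (F3) it has no zeros in $\HH^2$. So $R_1(\HH)$ and $R_2(\HH)$ have no finite nonreal point in common.

Suppose that $\varphi_1$ is real or infinite at some point of $\HH$. The set $R_1(\HH)$ is open in the Riemann sphere, so it then contains a pair of nonreal conjugates $\zeta,\bar\zeta$. The function $R_2$ takes the value $\zeta$ somewhere, necessarily at a nonreal point. Hence it takes $\zeta$ or $\bar\zeta$ in $\HH$, a contradiction.

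Thus $\varphi_1$ is holomorphic on $\HH$ and $\Ima\varphi_1$ has a constant sign there. The sign is negative because $\varphi_1'(0)<0$. Such a real rational function has only simple real poles, with positive residues. Since $\varphi_1(\infty)=0$ and the poles are negative, $F_1$ is hyperexponential.

{\em Step 5: the routing.} By Step 4, each $1/\varphi_i$ preserves $\HH$, the lower half-plane and $\mathbb R\cup\{\infty\}$. Being onto the sphere, it maps $\HH$ onto $\HH$. So Step 3 gives $\det(\diag(x)-J)\ne0$ for $x\in\HH^m$. That such a condition forces symmetrizability is known in the theory of stable polynomials (cf.~\cite{AlA,Bra}). We include a short proof.

The matrix $\Gamma=(2I-J)^{-1}$ has positive entries. Substituting $x_i=2-1/u_i$ shows that $\det(\diag(u)-\Gamma)\ne0$ for $u\in\HH^m$. Dividing by $u_l$ and letting $u_l\to\ii\infty$, we see from (F3) that the principal submatrices of $\Gamma$ have the same property. Take three distinct indices $i,j,k$, and set $u_k=\Gamma_{kk}+1/t$ with $t$ real and nonzero. The $3\times3$ determinant becomes $t^{-1}[(u_i-\alpha)(u_j-\beta)-c(t)]$, where $\alpha,\beta$ are real and
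\[
c(t)=(\Gamma_{ij}+t\,\Gamma_{ik}\Gamma_{kj})(\Gamma_{ji}+t\,\Gamma_{jk}\Gamma_{ki}).
\]
If $c(t)<0$, it vanishes at $u_i-\alpha=u_j-\beta=\ii\sqrt{-c(t)}$, contrary to (F3). So $c\ge0$, and its two affine factors have the same zero:
\[
\Gamma_{ij}\Gamma_{jk}\Gamma_{ki}=\Gamma_{ji}\Gamma_{ik}\Gamma_{kj}.
\]
This identity is trivial when two indices coincide. With $k=1$ and $p_i=\Gamma_{1i}/\Gamma_{i1}$, it says that $\diag(p)\Gamma$ is symmetric. Then $\diag(p)\Gamma^{-1}$ is symmetric too, so $J$ is reversible.
\end{proof}

A finite Markov chain is reversible exactly when its jump chain is. Hence we obtain the following.

\begin{corollary}\label{co2}
Let the environment be an irreducible finite Markov chain. The law of $N$ is a generalized mixture of geometric distributions for all regular rates if and only if the chain is reversible.
\end{corollary}

For example, the mixture fails for some rates when three environments are visited cyclically with exponential sojourns. By Theorem~\ref{th3}(iii), it also fails for some rates when one of the two exponential sojourn laws of~\cite{DGKN} is replaced by an Erlang law with two or more stages.

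\section{Diffusion approximation}\label{sec5}
Let $\lambda^*,\mu^*\ge0$ and $\omega^2>0$ be $\pi$-integrable functions with $\kappa^*=\int(\mu^*-\lambda^*)d\pi>0$. Following~\cite{DGKN}, we keep the environment fixed and use the rates
\begin{equation}\label{scale}
\lambda=\frac{\lambda^*}\epsilon+\frac{\omega^2}{2\epsilon^2},\qquad\mu=\frac{\mu^*}\epsilon+\frac{\omega^2}{2\epsilon^2},\qquad0<\epsilon\le1 .
\end{equation}
We write $N^\epsilon$ and $q_n^\epsilon(f)$ for the corresponding quantities. With $B$ an independent standard Wiener process, let
\begin{equation}\label{X}
X=\sup_{t\ge0}\Big\{\int_{-t}^0(\lambda^*-\mu^*)(\env(r))\,dr+B\Big(\int_{-t}^0\omega^2(\env(r))\,dr\Big)\Big\}.
\end{equation}
This is the steady-state value of the Wiener process with drift $\lambda^*-\mu^*$ and infinitesimal variance $\omega^2$, reflected at $0$.

\subsection{Steady-state density}
The bound (\ref{bound}) has the right order in $\epsilon$ to pass to the limit.

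\begin{theorem}\label{th4}
Consider a reversible Markov environment and $\lambda^*,\mu^*,\omega^2$ as above. Let $f$ be real and bounded, with $C_f^*:=(2\kappa^*\int f^2\omega^{-2}d\pi)^{1/2}<\infty$. Then $\E[f(\env(0));X\in dx]$ has a density $W_f$, and there is a signed Radon measure $\nu_f^*$ on $(0,\infty)$ with
\begin{equation}\label{cont}
W_f(x)=\int_0^\infty\theta e^{-\theta x}\,\nu_f^*(d\theta)\quad(x>0),\qquad\int_0^\infty\sqrt\theta\;|\nu_f^*|(d\theta)\le C_f^* .
\end{equation}
Moreover, as $\epsilon\downarrow0$, the function $W_f^\epsilon(x):=\epsilon^{-1}q^\epsilon_{\lfloor x/\epsilon\rfloor}(f)$ converges to $W_f(x)$ for every $x>0$, and in $L^1(0,\infty)$.
\end{theorem}
\begin{proof}
Condition on the environment. Then $\epsilon S(-t,0]$ is the sum of the first integral in (\ref{X}) and a martingale with independent increments. The martingale has jumps $\pm\epsilon$ and variance $\int_{-t}^0(\omega^2+\epsilon\lambda^*+\epsilon\mu^*)(\env(r))dr$. By the functional central limit theorem for martingales~\cite[Theorem 7.1.4]{EK}, $\epsilon S(-t,0]$ converges weakly on bounded intervals to the process in (\ref{X}).

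For almost every environment there are $t_0$ and $c$ such that, for $t\ge t_0$ and all $\epsilon\le1$, the drift is at most $-\kappa^*t/2$ and the variance is at most $ct$. Let $\tau\ge t_0$, and apply Kolmogorov's inequality on the intervals $[2^j\tau,2^{j+1}\tau]$, $j\ge0$. The probability that the process is nonnegative at some time $t\ge\tau$ is then $O(1/\tau)$, uniformly in $\epsilon$. The same holds for the limit process. Hence $\epsilon N^\epsilon$ converges in conditional law to $X$, and
\begin{equation}\label{weak}
\int_0^\infty\chi(x)W_f^\epsilon(x)\,dx\to\E[f(\env(0))\chi(X)]
\end{equation}
for every continuous $\chi$ with compact support in $[0,\infty)$.

For the rates (\ref{scale}) we have $\kappa=\kappa^*/\epsilon$ and $\lambda+\mu\ge\omega^2/\epsilon^2$, so $C_f\le\sqrt{\epsilon/2}\,C_f^*$. In Theorem~\ref{th1} make the change of variable
\[
\theta=\frac2\epsilon\,\psi(z)^2\in(0,2/\epsilon],\qquad z=\frac{2-\epsilon\theta}{2+\epsilon\theta}\le e^{-\epsilon\theta},
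\]
and let $\sigma_\epsilon$ be the image of $\sqrt\theta\,\nu_f$. Its total variation is at most $C_f^*$, and
\[
W_f^\epsilon(x)=\int\frac{1+z}2\,\sqrt\theta\,z^{\lfloor x/\epsilon\rfloor}\,\sigma_\epsilon(d\theta).
\]
Fix $x>0$, and extend the integrand by $0$ for $\theta>2/\epsilon$. It converges to $\sqrt\theta e^{-\theta x}$ uniformly for bounded $\theta$, and it is at most $\sqrt\theta e^{-\theta x/2}$ when $\epsilon\le x/2$. So it converges uniformly on $(0,\infty)$, to a function that vanishes at $0$ and at $\infty$.

Every sequence $\epsilon\downarrow0$ has a subsequence along which $\sigma_\epsilon$ converges weak-$*$, in the dual of $C_0(0,\infty)$, to a measure $\sigma$ of total variation at most $C_f^*$. Along it, $W_f^\epsilon$ converges pointwise to the function $W_f$ in (\ref{cont}), with $\nu_f^*=\sigma/\sqrt\theta$. Corollary~\ref{co1} gives $|W_f^\epsilon(x)|\le C_f^*/\sqrt{2x}$. By dominated convergence and (\ref{weak}), $W_f$ is a density of $\E[f(\env(0));X\in dx]$ on $[0,\infty)$. Being continuous on $(0,\infty)$, it does not depend on the subsequence. So the whole family converges pointwise. Convergence in $L^1$ follows from Scheff\'e's lemma, applied to $f^+$ and $f^-$.
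\end{proof}

For constant coefficients and $f=1$, the measure $\nu_f^*$ is the unit mass at $2\kappa^*/\omega^2$, so the bound in (\ref{cont}) is attained. Theorem~\ref{th4} extends the mixture of two exponential densities found in~\cite{DGKN}. It also applies to the semi-Markov environments of Theorem~\ref{th3}(i), through the Markov process constructed in the proof of that statement.

\section*{Concluding remarks}
The geometric mixture found in~\cite{DGKN} comes from the fact that every two-state chain is reversible. It persists, together with the sharp bound (\ref{bound}), in all reversible Markov environments, and these are the only Markov environments where both hold for all regular rates. The same bound controls the heavy-traffic limit.

Some questions are not settled here. On infinite state spaces, and for sojourn laws that are not of phase type, our converses use the bound as well as the mixture. For such sojourn laws we do not claim that reversible routing is necessary. The unweighted total variation of the mixing measure is shown to be finite only under the assumptions of Proposition~\ref{pr2}(ii). Finally, for regular rates the weights are determined by the equation $\mathcal Gh=1$, which we do not solve in closed form.

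\end{document}
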